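# Constant Total Excess in the Brown–von Neumann Differential Equation

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Brown and von Neumann (1950) solved zero-sum games by a differential equation in which weight flows into a pure strategy at a rate equal to its positive excess over the current payoff. For general games this rule is the continuous time form of the map used by Nash (1951). Leal (1986) studied the version in which the excess is squared. These are the cases $p=1$ and $p=2$ of what we call the BN system with exponent $p\ge1$, a member of the excess payoff family of Sandholm (2005).

Solutions are known to approach the Nash equilibria in special classes of games, such as zero-sum, potential and stable games (Hofbauer, 2000; Sandholm, 2005; Hofbauer and Sandholm, 2009). Zhang and Stella (2026) treat zero-sum games with noisy payoffs. In general games the solutions may stay away from equilibrium (Berger and Hofbauer, 2006; Viossat, 2008).

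The closest earlier result we know is a criterion of Leal (his Theorem B), which needs no assumption on the game: if the *vector* of squared positive excesses converges, then its limit is zero. His numerical test on Shapley's 3×3 game, however, records only the *sum* of the coordinates of this vector for each player. The two sums keep rising and falling, and he takes this as the sign of non-convergence. Is that sign always present? Or can the players cycle forever while their total excesses remain constant?

We show that the answer depends on the arithmetic of the exponent. Call a number $p\ge1$ **exceptional** if it is an even integer divided by an odd integer. Thus $2$, $4/3$ and $6/5$ are exceptional, while $1$, $3$, $3/2$ and $\sqrt2$ are not.

If $p$ is not exceptional, then in every finite game the total excess, even when summed over all the players, can converge only to zero. In particular, every solution of the original equation either approaches the set of Nash equilibria or has a total excess that oscillates forever. If $p$ is exceptional, as in Leal's system, then some symmetric bimatrix game has a periodic solution along which the total excess of each player is identically 1. Both kinds of exponent are dense in $[1,\infty)$.

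Two scalar tests remain valid for Leal's system. For any exponent, if no player has more than three pure strategies and the total of each player converges, then all the limits are zero. For any integer exponent and any finite game, the sum of the *first* powers of the positive excesses can converge only to zero.

The reason for the dichotomy is that a strategy whose excess changes sign leaves a singularity in the total. Two such singularities can cancel only through the identity $t_+^{\gamma}+(-t)_+^{\gamma}=t^{\gamma}$, which requires $\gamma$ to be even. Even exponents are exceptional for a similar reason in the equimeasurability theorem of Rudin (1976), which we do not use. Section 3 proves the positive results. Sections 4 and 5 turn the local cancellation into an exact periodic solution of a finite game.

## 2. The BN Differential System with Exponent $p$

Consider a game with finitely many players and pure strategies. Let $\xi_i^j$ be the probability that player $i$ gives to his pure strategy $\sigma_i^j$, and let $P_i$ be his payoff function. The excess of $\sigma_i^j$ is the polynomial
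$$e_i^j(\xi)=P_i(\sigma_i^j,\xi_{-i})-P_i(\xi).$$
For every mixed profile and every player,
$$\sum_j \xi_i^j\,e_i^j(\xi)=0. \tag{1}$$

Write $z_+=\max(0,z)$, and put $b_i^j=(e_i^j)_+^p$ and $H_i=\sum_j b_i^j$. We call $H_i$ the total excess of player $i$. The BN system is
$$d\xi_i^j/dt=b_i^j(\xi)-H_i(\xi)\,\xi_i^j. \tag{$*$}$$
Its right side is locally Lipschitz because $p\ge1$. By a solution we mean one that starts in the product of the simplices. It remains there for all $t\ge0$.

For $q\ge1$ define
$$G_q=\sum_{i,j}(e_i^j)_+^q ,$$
so that $G_p=\sum_iH_i$. The zeros of $G_q$ are the Nash equilibria. By compactness, $G_q(\xi(t))\to0$ if and only if the distance from $\xi(t)$ to the set of equilibria tends to zero. We then say that the solution *approaches the equilibria*. This does not assert convergence to a single point.

## 3. A Scalar Criterion for Approaching the Equilibria

**Theorem A:** *Let $\xi(t)$ be a solution of $(*)$ in a finite game. It approaches the equilibria in each of the following cases.*

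*(a) $G_q(\xi(t))$ converges, where $q\ge1$ is not exceptional and $p/q$ is a positive integer.*

*(b) No player has more than three pure strategies, and $H_i(\xi(t))$ converges for every $i$.*

In (a) one may take $q=p$ when $p$ is not exceptional, and $q=1$ when $p$ is an integer. In (b) we put $q=p$.

We first study solutions on which the quantities in the hypothesis are constant. Fix a time $t_0>0$ and translate it to $0$. A function has an *expansion of order $N$* if it equals a polynomial plus $O(|t|^N)$ as $t\to0$, with the same polynomial on both sides. It is *flat* if it is $O(|t|^N)$ for every $N$. When discussing one strategy we omit the indices and write $c=e_+^q$.

**Lemma 1:** *Assume (a) or (b), with "converges" replaced by "is constant". Then $\xi$ has expansions of all orders at $t_0$. Every excess is either flat there or has a leading term $at^k$ with $a\neq0$ and $k$ even. If $a>0$, then $kq$ is an even integer.*

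**Proof:** We show by induction that every $c$ has an expansion of order $N$. This is clear for $N=0$. If it holds for $N$, then $b=c^{p/q}$ and the $H_i$ have expansions of order $N$. Integration gains one order, so repeated use of $(*)$ gives an expansion of order $N+1$ for $\xi$, and hence for every excess.

If $e=O(|t|^{N+1})$, then $c=O(|t|^{N+1})$. Otherwise
$$e=at^k\bigl(1+tQ(t)+O(|t|^{N+1-k})\bigr)$$
with $a\ne0$, $0\le k\le N$ and $Q$ a polynomial. Since $kq\ge k$, there is a polynomial $Q_1$ such that
$$c=(at^k)_+^q\,(1+tQ_1(t))+O(|t|^{N+1}). \tag{2}$$
Call the strategy *bad* if $kq<N+1$ and $(at^k)_+^q$ is not a polynomial. For every strategy that is not bad, $c$ has an expansion of order $N+1$. So it suffices to exclude bad strategies.

Suppose there is one. In case (a) consider the sum of all the $c$. In case (b) consider the sum of the $c$ of a player who has a bad strategy. This sum is constant. Let $k$ be the least order of a bad strategy in it, and put $\gamma=kq$. By (2),
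$$C_1t_+^\gamma+C_2(-t)_+^\gamma=\text{polynomial}+o(|t|^\gamma),$$
where the left side collects the leading terms of the bad strategies of order $k$. Here $C_1,C_2\ge0$ and $C_1+C_2>0$.

The lowest term of the polynomial must have degree $\gamma$. Comparing $t>0$ with $t<0$ shows that $\gamma$ is an even integer and $C_1=C_2>0$. If $k$ were even, then $(at^k)_+^q=a_+^qt^\gamma$ would be a polynomial. Hence $k$ is odd and $q=\gamma/k$ is exceptional. This excludes case (a).

In case (b), since $k$ is odd and $C_1,C_2>0$, the player has two distinct strategies whose excesses cross zero at $t=0$, in opposite directions. His constant $H_i$ is therefore positive, so a third strategy has positive excess at $0$. That excess is also positive just before $0$, so by $(*)$ the third strategy has positive weight at $0$. As there is no fourth strategy, this contradicts (1).

The induction is complete, and no strategy is bad for any $N$. Thus $(at^k)_+^q$ is a polynomial for every leading term $at^k$. This forces $k$ to be even, and $kq$ to be an even integer if $a>0$. QED

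A flat excess could still change sign. The next lemma rules this out.

**Lemma 2:** *Under the hypotheses of Lemma 1, $\xi$ is real analytic on $(0,\infty)$, and no excess changes sign there.*

**Proof:** We work again at $t_0$, translated to $0$. Let $J$ be the set of strategies whose leading term $at^k$ has $a>0$. Choose an integer $M\ge1$ greater than all their orders $k$, and a polynomial vector $P$ with $\xi=P+O(|t|^{M+1})$.

For complex $t$ and $z$ with $0<|t|<\delta$ and $|z-P(t)|\le|t|^M$, define
$$\tilde b(t,z)=a^p\,t^{kp}\left(\frac{e(z)}{at^k}\right)^p$$
for the strategies in $J$, and $\tilde b=0$ for the others. The number $kp$ is an even integer. For small $\delta$ the quotient is uniformly close to 1, and we use the principal branch of its power.

Let $\Phi(t,z)$ be the right side of $(*)$ with every $b$ replaced by $\tilde b$. It is bounded and holomorphic. Since $kp\ge k$, it is Lipschitz in $z$ uniformly in $t$. For a strategy outside $J$, the function $b(\xi(t))$ is flat or zero near $0$. Hence, for small real $t$,
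$$\xi(t)=\xi(0)+\int_0^t\Phi(\tau,\xi(\tau))\,d\tau+\text{a flat function}. \tag{3}$$
It follows that
$$\xi(0)+\int_0^t\Phi(\tau,P(\tau))\,d\tau-P(t)=O(|t|^{M+1})$$
for real $t$. The left side is holomorphic at $0$, so the estimate holds for complex $t$ too.

Consider the holomorphic functions $z(t)$ on $|t|<\delta$ with $|z-P|\le|t|^M$, with the complete metric $\sup|z_1-z_2|/|t|^M$. By the last estimate and the Lipschitz bound, the map
$$z\longmapsto\xi(0)+\int_0^t\Phi(\tau,z(\tau))\,d\tau$$
is a contraction of this set into itself when $\delta$ is small. Its fixed point $\eta$ is real for real $t$. By (3) and Gronwall's inequality, $\xi-\eta$ is flat.

Thus an excess that is flat along $\xi$ is flat and analytic along $\eta$, and so vanishes identically along $\eta$. The other excesses have the same leading terms along both paths. Consequently $\tilde b(t,\eta(t))=b(\eta(t))$ for small real $t\neq0$, and $\eta$ solves $(*)$. By uniqueness $\xi=\eta$ near $0$.

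Each excess is therefore analytic on $(0,\infty)$. By Lemma 1 it has no zero of odd order. QED

**Proof of Theorem A:** The quantities in the hypothesis are constant on the ω-limit set, which is invariant. So it suffices to show that a solution satisfying the hypotheses of Lemma 1 has $G_q=0$.

Suppose that the constant $G_q$ is positive. Then $\limsup_{t\to\infty} e_i^j>0$ for some $i,j$. The excesses are Lipschitz in $t$, so there are $\varepsilon,\delta>0$ and $t_n\to\infty$ with $e_i^j\ge\varepsilon$ on $[t_n-\delta,t_n]$. It follows that $\int_0^\infty H_i\,dt=\infty$ and that
$$\xi_i^j(t_n)\ge\delta\varepsilon^p\exp(-\delta\max H_i).$$

By Lemma 2, each excess of player $i$ is always $\ge0$ or always $\le0$. Those of the first type contribute nonnegative terms to (1). For those of the second type the weight obeys $d\xi_i^l/dt=-H_i\xi_i^l$ and tends to zero. Hence the left side of (1) is positive at $t_n$ for large $n$, a contradiction. QED

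**Corollary:** *Let $q\ge1$ be non-exceptional and let $p/q$ be a positive integer. For each finite game and each $\varepsilon>0$ there are $T,\delta>0$ with the following property. Along any solution, if $G_q\ge\varepsilon$ at time $t$, then the maximum and minimum of $G_q$ on $[t,t+T]$ differ by at least $\delta$.*

**Proof:** Otherwise there are solutions that start with $G_q\ge\varepsilon$ and on which $G_q$ varies by less than $1/n$ during $[0,n]$. A limit point of their initial conditions gives a solution with $G_q$ constant and positive, contrary to Theorem A. QED

For Shapley's game, part (b) explains the pattern in Leal's table. Whatever the exponent, along a solution that does not approach the equilibria at least one of the two totals must oscillate forever.

## 4. Some Spaces of Periodic Functions

From now on $p=r/k$ is exceptional, with $r$ even and $k$ odd. Since $p\ge1$, we have $k<r$.

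We shall construct the excesses first and the game afterwards. For a continuous periodic function $e(t)$, call $e_+^p$ its *inflow*. Its *stock* is the unique periodic solution of $x'+x=e_+^p$, namely
$$x(t)=\int_0^\infty \exp(-\tau)\,e_+^p(t-\tau)\,d\tau .$$

**Lemma 3:** *Let $e_\alpha$ be finitely many continuous functions with a common period, and let $x_\alpha$ be their stocks. Suppose there are positive numbers $\mu_\alpha,\nu_\alpha$ such that*

*(I) $\sum\mu_\alpha(e_\alpha)_+^p$ is a positive constant;*

*(II) $\sum\nu_\alpha x_\alpha e_\alpha=0$;*

*(III) each $e_\alpha$ is a linear combination of the stocks, with constant coefficients.*

*Then some symmetric bimatrix game has a nonconstant periodic solution of $(*)$ with $H_1\equiv H_2\equiv1$.*

**Proof:** Scale the $\mu_\alpha$ so that the constant in (I) is 1. Scale the $\nu_\alpha$ by a common factor so that $\nu_\alpha<\mu_\alpha^{(p+1)/p}$. For each $\alpha$ there are then finitely many positive numbers $\lambda_{\alpha l}$ with
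$$\sum_l\lambda_{\alpha l}^p=\mu_\alpha,\qquad\sum_l\lambda_{\alpha l}^{p+1}=\nu_\alpha .$$
Indeed, the positive $N$-tuples satisfying the first equation form a connected set. On it the second sum takes the value $N^{-1/p}\mu_\alpha^{(p+1)/p}$, and also values arbitrarily near $\mu_\alpha^{(p+1)/p}$. It suffices to take $N$ large.

Take the pairs $(\alpha,l)$ as pure strategies, and put
$$\zeta_{\alpha l}=\lambda_{\alpha l}^p\,x_\alpha,\qquad E_{\alpha l}=\lambda_{\alpha l}\,e_\alpha .$$
Then $\zeta\ge0$ and $\zeta'+\zeta=E_+^p$ coordinatewise. By (I) the coordinates of $E_+^p$ add up to 1, and hence so do those of $\zeta$. By (III) there is a constant matrix $A$ with $A\zeta(t)=E(t)$. By (II), $\zeta\cdot A\zeta=0$.

So in the game $(A,A^{\mathsf T})$ both players have the excess vector $E$ at the profile $(\zeta,\zeta)$. This profile solves $(*)$ with $H_1=H_2=1$. If it were constant, we would have $\zeta=E_+^p$ and $\zeta\cdot E>0$. QED

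The difficulty is a circularity. To obtain (III) one adds strategies, which disturb (I) and (II). The corrections are new functions, which must in turn satisfy (III). We shall close this circle by counting degrees.

Put $s=\tan(\varphi/2)$, and let $\mathcal R_n$ be the space of real trigonometric polynomials in $\varphi$ of degree at most $n$. Equivalently,
$$\mathcal R_n=\{P(s)/(1+s^2)^n:\deg P\le2n\}.$$
These are functions on the circle $\mathbb R\cup\{\infty\}$. Let $\mathcal A_n$ consist of the $f\in\mathcal R_n$ with no term in $1/s$ at infinity:
$$f=f_\infty+f_*s^{-2}+O(s^{-3}).$$
The unions $\mathcal R$ and $\mathcal A$ of these spaces are rings. For $f\in\mathcal A$ put
$$\Lambda(f)=\int_{-\infty}^\infty(f-f_\infty)\,ds .$$
The residues of $f$ at $\pm i$ add up to zero. By partial fractions, every primitive of $f\in\mathcal A_n$ therefore has the form
$$f_\infty s+\pi^{-1}\Lambda(f)\arctan s+Y,\qquad Y\in\mathcal R_n. \tag{4}$$

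Time will run on a circle of length $3\log4$, divided into three closed *windows* $I_j$ ($j$ mod 3). The window $I_j$ has length $\log4$ and center $t_j=j\log 4$. On it we use the coordinate $s=\exp(t-t_j)\in[\tfrac12,2]$. Then
$$x'+x=\frac{d(sx)}{ds},\qquad \frac d{dt}=s\frac d{ds}=\sin\varphi\,\frac d{d\varphi}.$$
In particular $d/dt$ maps $\mathcal A_n$ into $\mathcal A_{n+1}$.

A *spline* is a $C^r$ function $g$ on the time circle that is given on each $I_j$ by a *piece* $g_j\in\mathcal A$. Let $\mathcal S_n$ be the space of splines with pieces in $\mathcal A_n$. Let $\mathcal S_n^+$ be the set of those that are positive at all times. Their pieces may be negative outside $[\tfrac12,2]$. For $f\in\mathcal A$, let $[f]_j$ be the function equal to $f$ on $I_j$ and to zero elsewhere.

Put
$$w=\frac{s^2(2s-1)(2-s)}{(1+s^2)^3},\qquad \beta=w^{r+2},\qquad m=3r+6 .$$
The function $w$ has degree 3, is positive inside the window, and has simple zeros at its ends. Moreover $w(1/s)=w(s)$ and $w\mathcal R\subset\mathcal A$. The function $\beta$ is nonnegative and has degree $m$, and $[\beta T]_j$ is a spline for every $T\in\mathcal R$.

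We use four standard facts about trigonometric polynomials.

1. *Division.* If $v$ has degree exactly $l\le n$, every element of $\mathcal R_n$ is $vT$ plus an element of $\mathcal R_l$, with $T\in\mathcal R_{n-l}$.
2. *Interpolation.* An element of $\mathcal R$ can be given prescribed finite jets at finitely many points of the circle. Jets of order $r$ at $s=\frac12$ and $s=2$ can be matched, linearly in the data, by some $P/(1+s^2)^{r+2}\in\mathcal A_{r+2}$ with $\deg P\le2r+1$.
3. *Density.* $\mathcal R$ is uniformly dense in the continuous functions on the circle.
4. *Fejér–Riesz theorem.* A nonnegative element of $\mathcal R$ is a sum of two squares in $\mathcal R$.

**Lemma 4:** *For all large $d$, the space $\mathcal S_d$ has a finite spanning family whose squares add up to a constant.*

**Proof:** Let $F$ be the sum of the squares of a basis of $\mathcal S_m$ and of the three splines $[\beta]_j$. Take $C$ greater than the maxima of the pieces $F_j$ on $\mathbb R\cup\{\infty\}$. The functions $\psi_j=\sqrt{C-F_j}$ are positive and analytic in $\varphi$, and equal a constant plus $O(s^{-2})$ at infinity.

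By interpolation, choose $f\in\mathcal R$ so that $(\psi_j-f)/\beta^2$ is continuous on the circle. Approximate this quotient from below by $T\in\mathcal R$, and put $h_j=f+\beta^2T$. We can arrange
$$0\le\psi_j-h_j\le\varepsilon\beta^2,\qquad h_j>0 .$$
Then $h_j\in\mathcal A$, and it has the same jets of order $r$ as $\psi_j$ at the ends of the window. Since $\sqrt{C-F}$ is $C^r$, the $h_j$ are the pieces of a spline $h$.

The rational function $(\psi_j^2-h_j^2)/\beta^2$ is nonnegative and bounded on $\mathbb R$. All zeros of $\beta$ are real or infinite, so this function lies in $\mathcal R$. Write it as $U_j^2+V_j^2$. Then
$$F+h^2+\sum_j\bigl([\beta U_j]_j^2+[\beta V_j]_j^2\bigr)=C .$$
Let $d>m$ be at least the degrees of all the splines squared here. Replace the term $[\beta]_j^2$ of $F$ by the equal expression
$$\frac1{d-m}\sum_{l=1}^{d-m}\bigl([\beta\cos l\varphi]_j^2+[\beta\sin l\varphi]_j^2\bigr).$$
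Division of the pieces by $\beta$ shows that the resulting family spans $\mathcal S_d$. QED

A subset of a finite-dimensional space *positively spans* it if every vector is a nonnegative combination of its members. By separation, this holds if and only if no nonzero linear functional is nonnegative on the subset. In that case a finite subset suffices. Every vector is then a combination of this finite subset with all coefficients strictly positive, as one sees by first subtracting the sum of its members.

Define
$$\mathcal V=\operatorname{span}\{g^r:g\in\mathcal S_d\},\qquad \mathcal W=\operatorname{span}\{f^k:f\in\mathcal A_d\}.$$
Differentiating the powers at the constant 1 shows that $\mathcal S_d\subset\mathcal V$ and $\mathcal A_d\subset\mathcal W$. For $f\in\mathcal A_d$ put
$$\Omega(f)=\bigl(f_\infty^{r+k},\ f_\infty^{r+k-1}f_*,\ \Lambda(f^r)f^k\bigr)\in\mathbb R^2\times\mathcal W .$$
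For a spline $g$, let $\Omega(g)$ be the triple formed by the $\Omega(g_j)$.

**Lemma 5:** *For all large $d$:*

*(a) the functions $g^r$ with $g\in\mathcal S_d^+$, together with the constant $-1$, positively span $\mathcal V$;*

*(b) the vectors $\Omega(g)$ with $g\in\mathcal S_d^+$ positively span $(\mathbb R^2\times\mathcal W)^3$.*

**Proof:** (a) Let $\ell$ be a functional that is nonnegative on these functions. Then $\ell(1)=0$. Let $\mathbf h$ be the vector of splines given by Lemma 4, and consider $g=1+\theta\cdot\mathbf h$ for small vectors $\theta$.

The mean of $g(t)^r$ over a sphere $|\theta|=\varepsilon$ depends only on $|\mathbf h(t)|$, so it is constant in $t$. Hence the nonnegative function $\ell(g^r)$ has mean zero on each small sphere, and vanishes there. These $g$ fill a neighborhood of 1 in $\mathcal S_d$. The polynomial $g\mapsto\ell(g^r)$ is therefore zero, and $\ell=0$.

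(b) We need two preliminary observations.

First, for each choice of $f_\infty,f_*\in\{1,-1\}$ there is $f\in\mathcal A$ with these coefficients that is positive on the window, has the jets of order $r$ of the constant 1 at both ends, and satisfies $\Lambda(f^r)=0$.

To see this, interpolate the jets and add a large multiple of $\beta$ to get positivity. Let $\chi$ be continuous, supported in $[3,L+1]$, equal to 1 on $[4,L]$, and with values in $[0,1]$. Since $r$ is even and $f^r\to1$ at infinity,
$$\int_{-\infty}^\infty\bigl((1-\chi)^rf^r-1\bigr)\,ds<0$$
for large $L$. Approximate $-\chi f/\beta$ uniformly by $T\in\mathcal R$. As $\beta$ is integrable, a close approximation gives $\Lambda((f+\beta T)^r)<0$ and preserves positivity on the window. Finally, $\Lambda((f+\beta T+\lambda\beta)^r)\to+\infty$ as $\lambda\to+\infty$, so it vanishes for some $\lambda>0$. None of these changes affects the prescribed jets.

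Second, the form $Q(f)=\Lambda(f^r)$, of degree $r$, is irreducible on $\mathcal A_d$ for large $d$.

To see this, take three continuous functions $T_i$ on the circle with disjoint supports and $\int(\beta T_i)^r\,ds=1$. Replace them by close approximations in $\mathcal R$. Then $Q(\sum z_i\beta T_i)$ is close to $z_1^r+z_2^r+z_3^r$. It therefore defines a nonsingular complex projective curve, and is irreducible. A factorization of $Q$ would give a factorization of this ternary form.

Now take $d$ so large that $d\ge m$ and $\mathcal A_d$ contains the functions just constructed. Let $\ell$ be nonnegative on $\Omega(\mathcal S_d^+)$. The four functions of the first observation can be used independently as pieces on the three windows. Since $r+k$ is odd, they give all triples of vectors $(\pm1,\pm1,0)$. Thus $\ell$ vanishes on the factors $\mathbb R^2$, and
$$\ell(\Omega(g))=\sum_jQ(g_j)\,\ell_j(g_j^k)$$
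for some functionals $\ell_j$ on $\mathcal W$.

Fix $j$. By interpolation, every $f\in\mathcal A_d$ near 1 is the $j$-th piece of a spline near 1. We have $Q(1)=0$, and the derivative of $Q$ at 1 in the direction $\beta$ is $r\int\beta\,ds>0$. By the implicit function theorem we may add small multiples of $\beta$ to the other two pieces so that $Q$ vanishes on them. Hence
$$Q(f)\,\ell_j(f^k)\ge0\qquad\text{for all $f$ near 1.}$$
Near 1, the set $Q=0$ is a smooth hypersurface across which $Q$ changes sign. So $\ell_j(f^k)$ vanishes on it. The common zeros of two coprime polynomials have codimension at least two, so $Q$ divides $\ell_j(f^k)$. Since $k<r$, the latter polynomial is zero. Thus $\ell_j=0$. QED

## 5. Bimatrix Games with a Cycle of Constant Total Excess

**Theorem B:** *For every exceptional $p\ge1$, and in particular for $p=2$, there is a symmetric bimatrix game in which $(*)$ has a nonconstant periodic solution with $H_1\equiv H_2\equiv1$.*

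**Proof:** We construct a family that satisfies the conditions of Lemma 3. Fix $d\ge6r$ as in Lemma 5. Fix a finite set $\Gamma\subset\mathcal S_d^+$, containing 1, that suffices for both parts of that lemma. The *functions of the first kind* are $e=g^k$ with $g\in\Gamma$. Their inflows are the $g^r$, which span $\mathcal V$.

Let $D$ be a large integer, to be chosen at the end. Neither $d$ nor $\Gamma$ depends on it. Choose finitely many $\rho\in\mathcal R_D$, positive on the whole circle, whose $r$-th powers span $\mathcal R_{rD}$. This is possible because the positive $\rho$ form an open set, so by polarization their powers span all products of $r$ elements of $\mathcal R_D$. Put $K=2rD$, and replace each chosen $\rho$ by the list of its rotations $\rho(\varphi+2\pi a/K)$, $0\le a<K$.

For each $\rho$ in the resulting list and each $j$, we define a *function of the second kind*. It is a spline whose piece on $I_j$ is $(w\rho)^k$, whose other two pieces lie in $\mathcal A_m$, and which is negative outside $I_j$.

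To obtain those two pieces, interpolate the jets of order $r$ of $(w\rho)^k$ at the ends of $I_j$, and the jet of $-1$ at the third junction. Since $k$ is odd and $k<r$, the interpolants are negative just outside $I_j$. Subtracting a large multiple of $\beta$ makes them negative everywhere outside $I_j$. The inflow of this spline is $[w^r\rho^r]_j$.

Every function of the second kind receives the weights $\mu=\nu=1$. All inflows, of either kind, are $C^{r-1}$ and not identically zero. Hence all stocks are $C^r$ and positive.

*Condition (I).* The sum of $\rho^r$ over the $K$ rotations is constant. So the inflows of the second kind add up to a multiple of $\sum_j[w^r]_j$.

Because $w(1/s)=w(s)$, the time derivatives of $w$ at the two ends of a window are opposite. Since $r$ is even, $\sum_j[w^r]_j$ is therefore $C^r$. It belongs to $\mathcal S_{3r}\subset\mathcal V$. By Lemma 5(a), there are positive weights $\mu_g$ on $\Gamma$ that make the total weighted inflow constant. The constant is positive, because the $g^r$ are.

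*Condition (II).* We compute $s\,x\,e$ on a window $I_j$ for each of our functions.

Take first the $K$ functions of the second kind that are positive inside $I_j$ and come from the rotations of one $\rho$. Write
$$\rho^r=\sum_{|l|\le rD}\gamma_l\exp(il\varphi),\qquad \rho^k=\sum_{|l|\le kD}\delta_l\exp(il\varphi).$$
We have $w^r\,ds=v\,d\varphi$, where $v=w^r(1+s^2)/2\in\mathcal R_{3r}$. The function $v\exp(il\varphi)$ has a primitive in $\varphi$ of the form $v_l\exp(il\varphi)+\kappa_l\varphi$. Here $v_l$ is a complex trigonometric polynomial of degree at most $3r$, and $\kappa_l=0$ for $|l|>3r$. With $\omega=\exp(2\pi i/K)$, the stock of the $a$-th rotation satisfies
$$sx_a=C_a+\sum_l\gamma_l\,\omega^{al}\bigl(v_l\exp(il\varphi)+\kappa_l\varphi\bigr)$$
for a constant $C_a$. Multiply by $e_a$ and sum over $a$. Since $K>(r+k)D$, only pairs of opposite frequencies survive in the double sum:
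$$\sum_asx_ae_a=\sum_aC_ae_a+Kw^k\sum_{|l|\le kD}\gamma_l\,\delta_{-l}\bigl(v_l+\kappa_l\,\varphi\exp(-il\varphi)\bigr).$$
This cancellation is what closes the construction: the inflows reach degree $rD$, while this sum has degree only $kD$ plus a constant.

For a function of the second kind that is negative inside $I_j$, the product $sx$ is constant on $I_j$, so $sxe\in\mathcal A_m\subset\mathcal A_{6r}$. Taking real parts and adding, we find that the sum of $sxe$ over all functions of the second kind is, on $I_j$,
$$U_j+\Theta_j\arctan s,\qquad U_j\in\mathcal A_{kD+6r},\quad \Theta_j\in w^k\mathcal R_{3r}\subset\mathcal A_d\subset\mathcal W. \tag{5}$$
This expression is a constant plus $O(s^{-2})$ as $s\to+\infty$.

For a function $g^k$ of the first kind, with $g_j=f$, formula (4) gives
$$sxe=\bigl(f_\infty^rs+\pi^{-1}\Lambda(f^r)\arctan s+Y\bigr)f^k,\qquad Y\in\mathcal R_{rd}. \tag{6}$$
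The first factor is a primitive of $f^r$. As $s\to+\infty$ it therefore equals $f_\infty^rs+\text{const}-rf_\infty^{r-1}f_*/s+O(s^{-2})$. So (6) has the expansion
$$f_\infty^{r+k}\,s+\text{const}+(k-r)f_\infty^{r+k-1}f_*\,s^{-1}+O(s^{-2}). \tag{7}$$

By Lemma 5(b), choose positive weights $\nu_g$ with
$$\sum_{g\in\Gamma}\nu_g\,\Omega(g_j)=(0,0,-\pi\Theta_j)\qquad\text{for every } j .$$
Let $Z=\sum\nu\,xe$, summed over both kinds. This is a $C^r$ function of time. The same lemma gives a strictly positive combination of the $\Omega(g)$ that is zero. We may add a large multiple of its coefficients to the $\nu_g$. Since $xe>0$ for the first kind, we can thus assume that $Z>0$ at all times.

By (5) and (6), the arctangents cancel in $sZ$. On each window $sZ$ is then a rational function whose only finite poles are $\pm i$, of order at most
$$n_0=\max\{(r+k)d,\ kD+6r\}.$$
By (7), its terms in $s$ and $1/s$ at infinity cancel as well. Therefore $sZ\in\mathcal A_{n_0}$ on each window.

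We now remove $Z$ by lowering some excesses at times when they are already negative. Put
$$u=\frac43-\frac5{3(1+s^2)},\qquad y=\frac{\int_0^uz^r(1-z)^r\,dz}{\int_0^1z^r(1-z)^r\,dz}\in\mathcal A_{2r+1}.$$
Both functions increase from 0 to 1 across the window. Let $\chi_j$ be $0$ on $I_j$, $y$ on $I_{j+1}$ and $1-y$ on $I_{j+2}$. The $\chi_j$ are nonnegative splines with sum 1.

For each $j$ select one function $e$ of the second kind that is positive inside $I_j$. Let $x$ be its stock, and replace $e$ by
$$e-\chi_jZ/x .$$
This does not change $e_+$. So it changes no inflow and no stock, and (I) still holds. The sum in (II) becomes $Z-\sum_j\chi_jZ=0$.

On each of the two windows other than $I_j$, the product $sx$ is a positive constant, and $\chi_jZ/x=\chi_j\,(sZ)/(sx)$. Thus all our functions, including the three modified ones, lie in $\mathcal S_n$ with $n=n_0+2r+1$.

*Condition (III).* Since $k<r$ and $d$ is fixed, we can choose $D$ so large that $n+1\le rD$. For each of our functions $e$, the function $e'+e$ is then $C^{r-1}$ with pieces in $\mathcal A_{rD}$. We claim that it is a linear combination of the inflows.

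The inflows of the second kind span all $[w^rT]_j$ with $T\in\mathcal R_{rD}$. Divide the pieces of $e'+e$ by $w^r$ and subtract the corresponding functions of this form. There remains a $C^{r-1}$ function with pieces in $\mathcal A_{3r}$.

The $r$-th derivative of $[w^r(1-u)]_j$ jumps at the left end of $I_j$ and nowhere else. Subtracting multiples of these three functions leaves an element of $\mathcal S_{3r+1}\subset\mathcal V$. This is a combination of the inflows of the first kind, and the claim is proved.

A periodic function $e$ is determined by $e'+e$. Hence $e$ is the same combination of the stocks. This proves (III), and Lemma 3 gives the game. QED

Theorems A and B together give the classification.

**Corollary:** *For a real number $p\ge1$ the following statements about $(*)$ are equivalent.*

1. *In every finite game, every solution along which $\sum_iH_i$ converges approaches the equilibria.*
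2. *In every symmetric bimatrix game, every solution along which both $H_1$ and $H_2$ converge approaches the equilibria.*
3. *The number $p$ is not an even integer divided by an odd integer.*

For $p=2$, a table like Leal's, made along the solution of Theorem B, would show two columns of ones, although the solution stays at a positive distance from all equilibria. So the vector in his criterion cannot be replaced by the sum of its coordinates. By Theorem A it can be replaced by the sum of their square roots, taken over all the players.

We do not claim that the cycles of Theorem B are attracting, or that their totals stay constant when the payoffs are perturbed. Theorem A(b) shows that any such example needs a player with at least four pure strategies. The smallest possible size remains open.
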